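\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\lb{\bm{\lambda}}
\def\mb{\bm{\mu}}
\def\x{\mathbf{x}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\p{\mathbf{p}}
\def\z{\mathbf{z}}
\def\Hc{\mathcal{H}}
\def\Viol{\mathsf{Viol}}
\def\Loss{\mathsf{Loss}}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{The Exact Worst-Case Constraint Violation of Asynchronous Dual Descent with Reused Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asynchronous dual descent, a node allocates resources in every slot but reports its gradient only occasionally, and the last report is reused in between. The known feasibility guarantee concerns the reused gradients. This paper studies the allocations that are carried out. Consider bounded constraints, a constant step size, and stationary ergodic reporting schedules that are independent of each other and of the network state. We show that the worst-case long-run violation of a constraint, relative to the range of that constraint, equals an explicit functional $\Delta$ of the schedules. For any tolerance, one nonsmooth instance attains this value for all step sizes and initializations. The value is zero if and only if every node reports at Bernoulli times. It is $\tau/(\tau+1)$ for reports of period $\tau+1$, and its minimum at a fixed reporting rate $p<1$ and delay bound $\tau$ is $(1-p)^{\tau+O(\log\tau)}$. For one node with gradient bound $V$, an $L$-Lipschitz dual gradient and step size $\epsilon\le1/(L(\tau+1))$, the worst-case violation has order $\epsilon\tau LV$. In that regime the utility bound of Bedi and Rajawat is tight up to a constant when the optimal multiplier is at least $V/L$.
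\end{abstract}

\begin{IEEEkeywords}
Dual descent, asynchronous algorithm, constraint violation, lower bound, sampling bias.
\end{IEEEkeywords}

\section{Introduction}
Dual descent enforces a long-term resource budget by keeping an account. The price of a resource accumulates the excess of consumption over supply, so a price that grows sublinearly certifies that the budget is met on average \cite{ribeiro,neely,nedic}. The argument needs neither smoothness nor a small step size.

In a heterogeneous network, some nodes cannot report their consumption in every slot. Bedi and Rajawat \cite{bedi} let such a node continue to allocate while the dual update reuses its latest report. Under bounded delays and a Lipschitz dual gradient, they bound the utility loss and prove that the gradients entering the update are feasible on average. They interpret the second result as feasibility of the allocations for any delay bound and any step size. With reuse, however, the account contains some allocations several times and others not at all. This paper determines how large the resulting discrepancy can be, and which reporting schedules avoid it.

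\subsection{Contributions and organization}
We consider the fusion-center and incremental recursions of \cite{bedi} with constant step size, bounded constraints and undelayed prices. The reporting schedules are stationary, ergodic, and independent of each other and of the network state.

First, the worst-case violation of a constraint, divided by its range, is computed exactly (Theorem~\ref{t1}). It equals a number $\Delta\in[0,1]$ that depends only on the schedules. If the mean delays are finite, $\Delta$ is also the worst-case relative utility loss in the limit of small step sizes. The main step is the lower bound. We give a node three auxiliary constraints whose prices record its past reporting times as a continued fraction. The ordinary primal update then overspends in slots that tend to be undercounted, and underspends in slots that tend to be overcounted. The instance has a nonsmooth dual and does not depend on the step size.

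Second, smoothness reduces the violation but does not remove it (Theorem~\ref{t2}). A one-node quadratic instance satisfying all the assumptions of \cite{bedi} has violation of order $\epsilon\tau LV$ for $\epsilon\le 1/(L(\tau+1))$, which matches our upper bound. The feasibility result of \cite{bedi} therefore cannot be extended to the allocations. A companion instance shows that the term $\epsilon\tau BLV$ in their utility bound, where $B$ bounds the prices, is necessary.

Third, feasibility on every instance holds if and only if all schedules are Bernoulli (Theorem~\ref{t3}). A node that skips reports can thus have a hard delay bound or an exact feasibility guarantee, but not both. We find the optimal exponent of this tradeoff.

Sec.~\ref{s2} sets up the problem and Sec.~\ref{s3} describes the hard instance. Sec.~\ref{s4} contains the worst-case results, Sec.~\ref{s5} applies them to schedule design, and Sec.~\ref{s6} concludes. The lemmas are proved in the appendices.

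\subsection{Related work}
Primal recovery for synchronous dual methods is treated in \cite{ribeiro,neely,nedic}, and we use the drift argument of \cite{neely} in our upper bound. Stale prices are tolerated when the account records the actions taken \cite{valls}. The asynchronous method of \cite{rajawat} freezes the prices of the slow subproblem over a window and reports the window average, so no allocation goes unrecorded.

The closest results are \cite[Thm.~2]{bedi} and \cite[Thm.~1]{koppel}. Both bound the constraint functions along the delayed sequence used by the update. More recently, Li, Yemini and Wai \cite{li} proved convergence of a buffered primal-dual method with diminishing steps, for smooth and strongly convex problems with a regularized dual. Known negative results include oscillation when agents disagree on the dual variable \cite{hale} and slower convergence under a fixed delay \cite{arjevani}. We know of no earlier lower bound on the violation caused by reuse, and no characterization of the schedules that avoid it.

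The role of memoryless sampling is classical. Poisson arrivals see time averages \cite{wolff}, the bias of other sampling processes is governed by their conditional intensity \cite{melamed}, and converses hold for Markovian systems \cite{green}. See \cite{baccelli} for probes that affect the measured network and \cite{beneliezer} for sampling against an adaptive adversary. Our upper bound adapts the conditional-intensity argument by weighting each sample with its holding time. The lower bound does not follow from this literature, because the sampled process cannot be chosen freely. It must be the response of one fixed convex program to its own prices. Storing a sequence in a Cantor set, as our construction does, is an idea familiar from analog computation \cite{siegelmann}.

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $[\cdot]^+$ is the entrywise positive part. The upper density of a set $S$ of slots is $\limsup_T|S\cap[1,T]|/T$.

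\section{Problem formulation}\label{s2}
\subsection{Problem statement}
As in \cite{bedi}, a network of $K$ nodes faces the problem
\begin{equation}\label{prob}
\mathsf P:=\max\ \sum_{i=1}^Kf^i(\x^i)\quad\text{s.t.}\quad\sum_{i=1}^K\Big(\mathbf u^i(\x^i)+\EE\,\mathbf v^i\big(\h^i,\p^i(\h^i)\big)\Big)\succeq\mathbf 0 .
\end{equation}
Here $\x^i$ lies in a compact convex set $\mathcal X^i$, the functions $f^i$ and $\mathbf u^i$ are continuous and concave, and the policy $\p^i$ maps the random state $\h^i$ into a set $\Pi^i(\h^i)$.

In slot $t$, node $i$ sees a state $\h^i_t$ and a price vector $\mb^i_t$. It carries out an allocation
\begin{equation}\label{primal}
(\x^i_t,\p^i_t)\in\arg\max_{\x\in\mathcal X^i,\ \p\in\Pi^i(\h^i_t)}\ f^i(\x)+\ip{\mb^i_t,\mathbf u^i(\x)+\mathbf v^i(\h^i_t,\p)} .
\end{equation}
Its gradient is $\g^i_t:=\mathbf u^i(\x^i_t)+\mathbf v^i(\h^i_t,\p^i_t)$. With $\bar\x^i_T:=\frac1T\sum_{t\le T}\x^i_t$, the violation of constraint $k$ and the utility loss are
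\[
\Viol_k:=\limsup_{T\to\infty}\Big(-\frac1T\sum_{t=1}^T\sum_{i=1}^K\EE g^i_{t,k}\Big),\qquad
\Loss:=\limsup_{T\to\infty}\Big(\mathsf P-\sum_{i=1}^K\EE f^i(\bar\x^i_T)\Big).
\]

\subsection{Existing approaches and challenges}
Let $b^i_t=1$ if node $i$ reports in slot $t$, and $b^i_t=0$ otherwise. To start the algorithm, slot $1$ also counts as a report. Let $s_i(t)\le t$ be the latest report slot, and let $\hat\g^i_t:=\g^i_{s_i(t)}$ be the held gradient. Given $\epsilon>0$ and $\lb_1\succeq\mathbf0$, the fusion-center update is
\begin{equation}\label{fc}
\mb^i_t=\lb_t,\qquad\lb_{t+1}=\Big[\lb_t-\epsilon\sum_i\hat\g^i_t\Big]^+ ,
\end{equation}
and the incremental update is
\begin{equation}\label{ring}
\mb^1_t=\lb_t,\qquad\mb^{i+1}_t=[\mb^i_t-\epsilon\hat\g^i_t]^+,\qquad\lb_{t+1}=\mb^{K+1}_t .
\end{equation}
These are the recursions of \cite[Sec.~III]{bedi} with price delay zero and gradient delay $\delta_i(t)=t-s_i(t)$. All our results hold for both.

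Let $D^i(\mb)$ be the expected maximum in \eqref{primal} at price $\mb$. Suppose that the delays are at most $\tau$, the gradients are bounded by $V$, each $\nabla D^i$ is $L$-Lipschitz, the states are non-atomic, and Slater's condition holds. Then \cite[Thm.~2]{bedi} states that
\begin{equation}\label{known}
\Loss\le\epsilon K^2\big(V^2/2+\tau BLV+2\tau V^2\big),
\end{equation}
where $B$ bounds $\EE\|\lb_t\|$. It also states that the averages of the delayed gradients are asymptotically nonnegative. The following example shows that the latter property does not control $\Viol_k$.

\textbf{Example 1.} A transmitter maximizes its duty cycle $x\in[0,1]$ subject to $\beta-x\ge0$, where $\beta\in(2/3,1)$ is irrational. It is on when $\lambda_t<1$ and off otherwise, and it reports in every second slot. Take $\epsilon<1/2$ and put $y=(\lambda-1)/\epsilon$. Observed at reports, $y$ eventually stays in $[-2\beta,2-2\beta)$ and rotates by $2-2\beta$ modulo $2$. It is therefore equidistributed, and the transmitter is off in a fraction $1-\beta$ of the report slots, as the budget requires. In the slot after a report it is off only if the report was made at $y\in[\beta-1,0)$, which has frequency $(1-\beta)/2$. The true duty cycle is thus $\beta+(1-\beta)/4$, however small $\epsilon$ is.

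\section{Proposed construction}\label{s3}
The hard instance has parameters $\eta\in(0,\frac12]$, $M\ge5$, $\kappa\in(0,\frac14]$, $\zeta\in(0,1)$ and $R>0$, and continuous functions $\Psi^i:[0,1]\to[-1,1]$. They are chosen in Sec.~\ref{s4}. The network state plays no role.

\subsection{The instance}
There are $3K+1$ constraints. Node $i$ chooses $\x^i=(x^i_0,x^i_1,x^i_2,x^i_3)$ and has utility $f^i(\x^i)=-x^i_0$. Constraint $0$ is shared and reads $\sum_ix^i_0\ge0$. Node $i$ also has the private constraints $x^i_1,x^i_2,x^i_3\ge0$. The set $\mathcal X^i$ is the convex hull of the compact set $\mathcal A^i$ of points
\begin{equation}\label{actions}
x_0=Rc,\qquad(x_1,x_2,x_3)=-(1,1,1)+\Big(M-\frac\kappa2(q^2+\omega\zeta^2)\Big)\mathbf e_j+\kappa q\,\mathbf e_{j'} .
\end{equation}
Here $\mathbf e_j$ and $\mathbf e_{j'}$ are distinct coordinate vectors, $q\in[0,1]$, and
\[
\text{either}\quad\omega=0,\ \ c=(1-\eta)\Psi^i(q)\pm\eta,\qquad\text{or}\quad\omega=1,\ \ c=\pm1 .
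\]
The objective in \eqref{primal} is linear. We take the maximizer in $\mathcal A^i$, with any measurable rule for ties.

Averaging the three points with $q=0$, $\omega=1$ and $c=1$ gives a strictly feasible point. Averaging also over $c=\pm1$ gives a feasible point of utility zero. Constraint $0$ excludes positive utility, so $\mathsf P=0$.

The private prices behave as three queues with unit arrivals, of which the longest is served. The variable $q$ reads the ratio of the two longest queues and slightly alters the next ratio. In this way it remembers the schedule, and $\Psi^i$ converts the memory into consumption. The options with $\omega=1$ keep a large shared price from corrupting the memory.

\subsection{The primal update}
Let $\z\succeq\mathbf0$ be the three private prices of a node divided by $\epsilon$, with largest entries $z^{(1)}\ge z^{(2)}$. Let $y=(\mu_0-1)/(\epsilon R)$, where $\mu_0$ is the shared price that the node sees. After division by $\epsilon$, the objective in \eqref{primal} is
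\begin{equation}\label{obj}
R^2yc+\Big(M-\frac\kappa2(q^2+\omega\zeta^2)\Big)z_j+\kappa qz_{j'}-(z_1+z_2+z_3).
\end{equation}
Every maximizer has the following properties.
\begin{itemize}
\item[\textbf{P1.}] $z_j=z^{(1)}$. If $q>0$, then also $z_{j'}=z^{(2)}$.
\item[\textbf{P2.}] If $z^{(1)}>0$, then $|q-z^{(2)}/z^{(1)}|\le\zeta$, whatever the value of $y$.
\item[\textbf{P3.}] If $y\ne0$, then $\sgn(y)c\ge\sgn(y)(1-\eta)\Psi^i(q)+\eta$.
\item[\textbf{P4.}] If $z^{(1)}\ge1$ and $4R^2|y|<\kappa\zeta^2$, then $|c-\Psi^i(q)|\le2\eta$.
\end{itemize}
Property (P1) holds because the coefficient of $z_j$ in the second term exceeds $\kappa q\ge0$. For (P2), put $\bar q=z^{(2)}/z^{(1)}$ and $C=R^2|y|+(M+\kappa\bar q^2/2)z^{(1)}-(z_1+z_2+z_3)$. The value of \eqref{obj} is at most $C-\kappa z^{(1)}(q-\bar q)^2/2$, while an option with $q=\bar q$ and $\omega=1$ attains $C-\kappa z^{(1)}\zeta^2/2$. Property (P3) holds because the free sign in $c$ must agree with that of $y$. For (P4), taking $\omega=1$ gains at most $2R^2|y|$ and costs at least $\kappa\zeta^2/2$, so $\omega=0$.

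\section{Worst-case results}\label{s4}
\subsection{Assumptions and the schedule bias}
The following assumptions are used throughout.
\begin{itemize}
\item[\textbf{C1.}] \textbf{Bounded instance.} Problem \eqref{prob} has an optimal solution, and a fixed measurable rule selects a maximizer in \eqref{primal}. Every admissible allocation has $\|\mathbf u^i+\mathbf v^i\|\le V$. The states are independent across nodes and i.i.d.\ across slots.
\item[\textbf{C2.}] \textbf{Exogenous schedules.} Each $(b^i_t)_{t\in\mathbb Z}$ is stationary and ergodic, with rate $\PP(b^i_0=1)>0$. The schedules are independent of each other and of the states.
\end{itemize}
Periodic schedules are included by giving them a uniformly random phase.

For one schedule, let $\Hc_t:=\sigma(b_s:s<t)$ and define
\[
W_t:=\min\{k\ge0:b_{t+k}=1\},\qquad m_t:=b_t(1+W_{t+1}),\qquad r_t:=\EE[m_t\mid\Hc_t].
\]
Thus $m_t$ is the number of dual updates that use the gradient of slot $t$, and $r_t$ is its forecast from earlier reports. Kac's formula gives $\EE m_t=\EE r_t=1$. By stationarity, the delay $\delta(t)$ has the law of $\min\{W_0,t-1\}$, so a delay bound $\tau$ means $W_0\le\tau$ almost surely.

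The \emph{schedule bias} is
\begin{equation}\label{Delta}
\Delta:=\min_{\theta\in\mathbb R}\ \frac1K\sum_{i=1}^K\EE|1-\theta r^i_0| .
\end{equation}
The function being minimized is convex, equals $1$ at $\theta=0$, and is at least $|1-\theta|$. Hence a minimizer $\theta^\star$ exists, and
\begin{equation}\label{theta}
|1-\theta^\star|\le\Delta\le1,\qquad 0\le\theta^\star\le2 .
\end{equation}

\subsection{The exact worst case}
We say that constraint $k$ has range $R$ if $|u^i_k+v^i_k|\le R$ for all nodes and all admissible allocations.

\begin{theorem}\label{t1}
Fix schedules satisfying (C2), and use either \eqref{fc} or \eqref{ring}.
\begin{enumerate}
\item[(a)] \textbf{Upper bound.} Under (C1), if constraint $k$ has range $R$, then $\Viol_k\le KR\Delta$ for every $\epsilon>0$. If $|f^i-\mathsf P/K|\le F$ on $\mathcal X^i$ and $\EE W^i_0<\infty$ for all $i$, then
\[
\Loss\le KF\Delta+5\epsilon KV^2\sum_i(1+\EE W^i_0).
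\]
\item[(b)] \textbf{Lower bound.} For every $\eta\in(0,\frac12]$ and $\sigma\in\{-1,1\}$, the remaining parameters of Sec.~\ref{s3} can be chosen so that, for every $\epsilon>0$ and every $\lb_1\succeq\mathbf0$, almost surely
\begin{equation}\label{lower}
\limsup_{T\to\infty}\Big|\frac1{KRT}\sum_{t=1}^T\sum_{i=1}^Kg^i_{t,0}-\sigma\Delta\Big|\le22\eta .
\end{equation}
Constraint $0$ has range $R$, and $F=R$ is admissible. The choice $\sigma=-1$ gives $\Viol_0\ge KR(\Delta-22\eta)$, and $\sigma=1$ gives $\Loss\ge KF(\Delta-22\eta)$.
\end{enumerate}
\end{theorem}

The supremum of $\Viol_k/(KR)$ over instances is therefore exactly $\Delta$. The instance in (b) depends on the laws of the schedules but is fixed before $\epsilon$, so no tuning of a constant step size helps. The normalization is by the range of the constraint in question, and the auxiliary constraints in (b) have a much larger range. Example~1 shows that a nonvanishing violation also occurs with a single constraint.

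The upper bound rests on the following lemma, proved in Appendix~\ref{aA}.

\begin{lemma}\label{l1}
Assume (C1) and (C2).
\begin{enumerate}
\item[(i)] Let $Z_t$ be uniformly bounded and measurable with respect to $\Hc^i_t$, the states, and the other nodes' schedules. Then $\sum_{t\le T}\EE Z_{s_i(t)}=\sum_{t\le T}\EE[r^i_tZ_t]+o(T)$.
\item[(ii)] The held values satisfy $\liminf_T\frac1T\sum_{t\le T}\sum_i\EE\hat g^i_{t,k}\ge0$ for every $k$, and
\[
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\sum_i\EE f^i(\x^i_{s_i(t)})\ge\mathsf P-\frac52\epsilon KV^2\sum_i(1+\EE W^i_0).
\]
\end{enumerate}
\end{lemma}

For the lower bound, fix a node and a slot $t_0=t$. Let $t_1>t_2>\cdots$ be the slots before $t$ at which its schedule equals one. Define the gaps and their ratios by
\[
a_l(t):=t_l-t_{l+1},\qquad\rho_l(t):=a_{l+1}(t)/a_l(t),\qquad l\ge0 .
\]
Ratios are used because an instance that does not depend on $\epsilon$ can still compare prices with each other. The next three lemmas are proved in Appendices~\ref{aB}--\ref{aD}. They show that a finite number of ratios suffices to exploit the schedule, that the private prices compute these ratios, and that the shared price rarely interferes.

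\begin{lemma}\label{l2}
There are $n\ge1$ and functions $\psi^i$ with values in $[-1,1]$ such that $\psi^i_t:=\psi^i(\rho^i_0(t),\dots,\rho^i_{n-1}(t))$ satisfies
\[
\Big|\frac1K\sum_i\EE\psi^i_0-\sigma\Delta\Big|\le\frac\eta4,\qquad\Big|\frac1K\sum_i\EE[r^i_0\psi^i_0]\Big|\le\frac\eta4 .
\]
\end{lemma}

Write $q^i_t,c^i_t,\z^i_t,y^i_t$ for the variables of Sec.~\ref{s3} at node $i$ in slot $t$, and put $y_t:=y^1_t$.

\begin{lemma}\label{l3}
There are an integer $N$ and parameters $M,\kappa,\zeta,\Psi^i$ with the following property, for all $R$, $\epsilon$ and $\lb_1$. Almost surely, each node $i$ has a set of \emph{regular} slots, whose complement has upper density at most $\eta^3/8$, on which
\[
t-s_i(t)\le N,\qquad\max_jz^i_{t,j}\ge1,\qquad\Psi^i(q^i_t)=\psi^i_t,\qquad\Psi^i(q^i_{s_i(t)})=\psi^i_{s_i(t)} .
\]
\end{lemma}

\begin{lemma}\label{l4}
With these choices there is an integer $\ell\ge1$, independent of $R$, $\epsilon$ and $\lb_1$, such that almost surely the slots with $|y_t|\ge3K\ell$ have upper density at most $9\eta$.
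\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{t1}]
(a) Let $Z^i_t=g^i_{t,k}$. Under both updates, the allocation in slot $t$ does not depend on $b^i_t$ or on later reports. Lemma~\ref{l1}(i) therefore gives
\[
\frac1T\sum_{t\le T}\sum_i\EE Z^i_t=\frac1T\sum_{t\le T}\sum_i\EE[(1-\theta^\star r^i_t)Z^i_t]+\frac{\theta^\star}T\sum_{t\le T}\sum_i\EE Z^i_{s_i(t)}+o(1).
\]
The first term on the right is at least $-KR\Delta$. The second has nonnegative lower limit by Lemma~\ref{l1}(ii) and \eqref{theta}. For the loss, apply the same identity to $Z^i_t=f^i(\x^i_t)-\mathsf P/K$, and use $0\le\theta^\star\le2$ and the concavity of $f^i$.

(b) Take the parameters of Lemmas~\ref{l2}--\ref{l4}, and then choose $R$ with $16K\ell R^2<\kappa\zeta^2$. None of these choices involves $\epsilon$ or $\lb_1$. Suppose that $t$ is regular for node $i$ and $|y_t|<3K\ell$. Then $|y^i_t|\le|y_t|+K\le4K\ell$, so (P4) and Lemma~\ref{l3} give $|c^i_t-\psi^i_t|\le2\eta$. In all other slots this difference is at most $2$. Hence
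\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}|c^i_t-\psi^i_t|\le2\eta+2\Big(9\eta+\frac{\eta^3}8\Big)\le21\eta .
\]
The averages of $\psi^i_t$ converge almost surely to $\EE\psi^i_0$ by the ergodic theorem. Since $g^i_{t,0}=Rc^i_t$, Lemma~\ref{l2} yields \eqref{lower}. The bounds on $\Viol_0$ and $\Loss$ follow from Fatou's lemma, because $\mathsf P=0$ and $f^i(\x)=-x_0$.
\end{IEEEproof}

\subsection{Lipschitz continuous gradients}
The instance of Sec.~\ref{s3} has a nonsmooth dual. We now impose the smoothness assumed in \cite[Thm.~2]{bedi}.

\begin{theorem}\label{t2}
\begin{enumerate}
\item[(a)] \textbf{Upper bound.} Assume (C1), (C2), delays at most $\tau$, and that each $D^i$ is differentiable with $L$-Lipschitz gradient. Then $\Viol_k\le\epsilon\tau K^2LV$ for every $k$.
\item[(b)] \textbf{Lower bound.} Let $L,V>0$ and $B\ge V/L$. There are two strictly feasible instances satisfying (C1), each with one node, two constraints, a non-atomic state and an $L$-Lipschitz dual gradient, for which the following holds. Let $\tau\ge1$ and $0<\epsilon\le1/(L(\tau+1))$, let the node report with period $\tau+1$, and start at the dual optimum $\lb_1=(B,0)$. Then $\|\lb_t\|\le2B$ for all $t$, and
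\[
\Viol_0\ge\frac{\epsilon\tau LV}{1728}\ \text{ in the first instance},\qquad\Loss\ge\frac{\epsilon\tau BLV}{1728}\ \text{ in the second}.
\]
\end{enumerate}
\end{theorem}

In the setting of (b), the right side of \eqref{known}, with price bound $2B$, is at most $4.5\,\epsilon\tau BLV$. That bound is thus tight up to an absolute constant for one node. We make no claim about the optimal dependence on $K$.

To define the instances, put $v=V/6$ and $\alpha=2L/3$. For $\sigma\in\{-1,1\}$, let $\x=(x_0,x_1)\in[-2v,2v]^2$ and
\begin{equation}\label{quad}
f(\x)=-Bx_0-\frac12\x^{\mathsf T}H^{-1}\x,\qquad H=\alpha\begin{pmatrix}1&\sigma/2\\\sigma/2&1\end{pmatrix},\qquad\g=(x_0,\ x_1+\xi).
\end{equation}
The state $h$ is uniform on $[0,1]$, with $\xi=-v$ if $h\le\frac12$ and $\xi=3v$ otherwise. The price of constraint $1$ often reaches zero between two reports. Its time average is then smaller than its average at reports, and $H$ passes the difference on to constraint $0$. Appendix~\ref{aE} quantifies this effect.

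\begin{lemma}\label{l5}
Under the conditions of Theorem~\ref{t2}(b), the iterates for \eqref{quad} satisfy $\|\lb_t\|\le2B$ and
\[
\liminf_{T\to\infty}\Big(-\frac\sigma T\sum_{t\le T}\EE x_{t,0}\Big)\ge\frac{\epsilon\tau\alpha v}{192}.
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{t2}]
(a) Given the schedules and $\mb^i_s$, the mean of $\g^i_s$ is $\nabla D^i(\mb^i_s)$. Also $\|\mb^i_t-\mb^i_{s_i(t)}\|\le\epsilon\tau KV$. Hence $\|\EE\g^i_t-\EE\hat\g^i_t\|\le\epsilon\tau KLV$. Sum over $i$ and apply Lemma~\ref{l1}(ii).

(b) The largest eigenvalue of $H$ is $L$. Thus $f$ is $(1/L)$-strongly concave, and the dual gradient is $L$-Lipschitz. Moreover $\|\g\|^2\le29v^2\le V^2$. The point $(v,0)$ is strictly feasible, the point $\mathbf0$ is optimal, and $\mathsf P=0=D(B,0)$. Since $\alpha v/192=LV/1728$, Lemma~\ref{l5} with $\sigma=1$ gives the violation. With $\sigma=-1$ it gives the loss, because $f(\x)\le-Bx_0$.
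\end{IEEEproof}

\section{Application to the design of reporting schedules}\label{s5}
By Theorem~\ref{t1}, minimizing the worst-case violation amounts to minimizing $\Delta$. Call a schedule Bernoulli if its entries are i.i.d. Reporting in every slot is a special case.

\begin{theorem}\label{t3}
Assume (C2).
\begin{enumerate}
\item[(a)] \textbf{Exact feasibility.} $\Delta=0$ if and only if every schedule is Bernoulli. The rates may differ between nodes.
\item[(b)] \textbf{Periodic reports.} If every node reports once in every $\tau+1$ slots, periodically, then $\Delta=\tau/(\tau+1)$.
\item[(c)] \textbf{Bounded delays.} If the schedules have a common law with rate $p\in(0,1)$ and delay bound $\tau$, then
\[
\Delta\ge\frac{(1-p)^{\tau+2}}{8(\tau+2)^3}.
\]
For fixed $p$ and $\tau\to\infty$, there are such schedules with $\Delta\le(1+o(1))(1-p)^{\tau+1}$.
\end{enumerate}
\end{theorem}

At rate $p=1/(\tau+1)$, periodic reporting has the smallest possible delay bound, but its bias is $1-p$. Bernoulli reporting sends as many messages and has no bias, although its delays are unbounded. Part (c) describes the tradeoff between the two and allows schedules with arbitrary memory.

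The proof uses the predicted wait $w_t:=\EE[W_t\mid\Hc_t]$. It is almost surely finite, because on the event that the last report before $t$ was in slot $s$ we have $W_t\le m_s$, and $\EE m_s=1$. The identities $W_t+m_t=1+W_{t+1}$ and $W_t=(1-b_t)(1+W_{t+1})$ give
\begin{equation}\label{mart}
\EE[w_{t+1}\mid\Hc_t]=w_t+r_t-1,\qquad w_t=\EE[(1-b_t)(1+w_{t+1})\mid\Hc_t].
\end{equation}
A small bias thus makes $w_t$ nearly a stationary martingale, and hence nearly constant. A delay bound, on the other hand, forces $w_t$ down to zero during a long silence. The next lemma, proved in Appendix~\ref{aF}, compares these two facts.

\begin{lemma}\label{l6}
Under the conditions of Theorem~\ref{t3}(c), the variable $\gamma:=w_0/(1+w_0)$ satisfies
\[
\EE\gamma\ge1-p-\sqrt{2\tau\Delta},\qquad\EE\gamma^{\tau+2}\le\tau^2(\tau+1)\Delta .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{t3}]
(a) By \eqref{theta}, $\Delta=0$ if and only if $r^i_0=1$ almost surely for every $i$. For a Bernoulli schedule, $m_0$ is independent of $\Hc_0$, so $r_0=1$. Conversely, let $r_0=1$. Then \eqref{mart} and Jensen's inequality give $\EE[e^{-w_{t+1}}\mid\Hc_t]\ge e^{-w_t}$. Both sides have the same mean, so strict convexity forces $w_{t+1}=w_t$. By ergodicity, $w_t$ equals a constant $w$. The second identity in \eqref{mart} now reads $\PP(b_t=0\mid\Hc_t)=w/(1+w)$, so the schedule is Bernoulli.

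(b) Here $r_0=(\tau+1)b_0$, and so $\EE|1-\theta r_0|=(\tau+|1-\theta(\tau+1)|)/(\tau+1)$.

(c) Suppose that the lower bound fails. Then $\sqrt{2\tau\Delta}\le(1-p)/(2(\tau+2))$. Lemma~\ref{l6} and Jensen's inequality give
\[
\frac{(1-p)^{\tau+2}}8>\EE\gamma^{\tau+2}\ge(1-p)^{\tau+2}\Big(1-\frac1{2(\tau+2)}\Big)^{\tau+2}\ge\frac{(1-p)^{\tau+2}}2,
\]
a contradiction.

For the upper bound, let $\tau+1>1/p$ and choose $\beta\in(0,1)$ with $1+\beta+\dots+\beta^\tau=1/p$. Report with probability $1-\beta$ in each slot, except that a report is forced after $\tau$ silent slots. The stationary version of this renewal schedule is ergodic and has rate $p$. Forced slots have frequency $p\beta^\tau$ and $r_t=1/p$. In all other slots $r_t=(1-\beta)/p$. Taking $\theta=p/(1-\beta)$ in \eqref{Delta} gives
\[
\Delta\le\frac{p\beta^{\tau+1}}{1-\beta}=\frac{\beta^{\tau+1}}{1-\beta^{\tau+1}} .
\]
The root $\beta$ decreases with $\tau$, so $\beta^{\tau+1}$ decays exponentially. Since $\beta=1-p+p\beta^{\tau+1}$, it follows that $\beta^{\tau+1}=(1+o(1))(1-p)^{\tau+1}$.
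\end{IEEEproof}

\section{Conclusion}\label{s6}
For constant step sizes and independent stationary ergodic schedules, the worst-case relative violation of dual descent with reused gradients is the schedule bias $\Delta$. It vanishes only for Bernoulli reports. Under a delay bound it can be made exponentially small, with the exponent given by Theorem~\ref{t3}. A Lipschitz dual gradient limits the violation to order $\epsilon\tau$, and this order is attained. These lower bounds concern the reuse of a single reported gradient. They do not apply to protocols that report accumulated consumption, so that each allocation is counted once.

\appendices
\section{Proof of Lemma~\ref{l1}}\label{aA}
\subsubsection{Reweighting}
In $\sum_{t\le T}Z_{s_i(t)}$, the term $Z_t$ occurs $\min\{m^i_t,T-t+1\}$ times for $2\le t\le T$. The term $Z_1$ occurs $\min\{1+W^i_2,T\}$ times, a count whose mean is $o(T)$. Also $\sum_{k\le T}\EE(m^i_0-k)^+=o(T)$, since $\EE m^i_0=1$. The sum therefore has mean $\sum_{t\le T}\EE[m^i_tZ_t]+o(T)$. The independence in (C2) gives $\EE[m^i_tZ_t]=\EE[r^i_tZ_t]$.

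\subsubsection{Drift}
Both updates satisfy
\begin{equation}\label{drift}
\|\lb_{t+1}\|^2\le\|\lb_t\|^2-2\epsilon\sum_i\ip{\lb_t,\hat\g^i_t}+\epsilon^2K^2V^2 .
\end{equation}
For \eqref{ring}, this follows by adding the $K$ one-step inequalities and using $\|\mb^i_t-\lb_t\|\le(i-1)\epsilon V$.

Fix an optimal solution of \eqref{prob}. Let $f^{i\star}$ be its utility and $\bar\g^i$ its mean constraint vector at node $i$. Conditionally on the schedules, $s=s_i(t)$ is deterministic and $\h^i_s$ is independent of $\mb^i_s$. Comparing \eqref{primal} with the optimal solution thus gives
\[
\EE\ip{\mb^i_s,\hat\g^i_t-\bar\g^i}\ge f^{i\star}-\EE f^i(\x^i_s).
\]
Replacing $\mb^i_s$ by $\lb_t$ changes the left side by at most $2\epsilon KV^2(1+\EE\delta_i(t))$. Since $\ip{\lb_t,\sum_i\bar\g^i}\ge0$, summing \eqref{drift} yields
\begin{equation}\label{drift2}
\EE\|\lb_{T+1}\|^2\le\|\lb_1\|^2+2\epsilon\sum_{t\le T}\Big(\sum_i\EE f^i(\x^i_{s_i(t)})-\mathsf P\Big)+5\epsilon^2KV^2\sum_{t\le T}\sum_i(1+\EE\delta_i(t)).
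\end{equation}
The utility bound follows because the left side is nonnegative and $\EE\delta_i(t)\le\EE W^i_0$.

Without any moment assumption, $\EE\delta_i(t)=\EE\min\{W^i_0,t-1\}=o(t)$. As the $f^i$ are bounded, \eqref{drift2} gives $\EE\|\lb_{T+1}\|=o(T)$. The first claim now follows from $\epsilon\sum_{t\le T}\sum_i\hat\g^i_t\succeq\lb_1-\lb_{T+1}$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{l2}}\label{aB}
The one-sided derivatives in \eqref{Delta} at $\theta^\star$ show, with $\sgn(0)=0$, that
\[
\Big|\sum_i\EE[r^i_0\sgn(1-\theta^\star r^i_0)]\Big|\le\sum_i\EE[r^i_0\mathbf1\{\theta^\star r^i_0=1\}].
\]
Hence there is a constant $\nu\in[-1,1]$ such that the variables
\[
\chi^i:=\sgn(1-\theta^\star r^i_0)+\nu\mathbf1\{\theta^\star r^i_0=1\}
\]
satisfy $\sum_i\EE[r^i_0\chi^i]=0$. They also satisfy $|\chi^i|\le1$ and $\sum_i\EE\chi^i=\sum_i\EE[(1-\theta^\star r^i_0)\chi^i]=K\Delta$.

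Fix a node, and let $a_{\min}$ be the least distance between consecutive reports that has positive probability. By ergodicity, $\min_{l\ge1}a_l(0)=a_{\min}$ almost surely. Therefore
\[
a_0(0)=\frac{a_{\min}}{\min_{l\ge1}\rho_0(0)\cdots\rho_{l-1}(0)} .
\]
The ratios thus determine all the gaps, and they generate $\Hc^i_0$ up to null sets.

Let $\psi^i_0$ be the conditional expectation of $\sigma\chi^i$ given the first $n$ ratios, under the probability measure $\frac12(1+r^i_0)\,d\PP$. By martingale convergence, $\EE[(1+r^i_0)|\psi^i_0-\sigma\chi^i|]\le\eta/4$ for all $i$ once $n$ is large. Both claims follow. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{l3}}\label{aC}
\setcounter{subsubsection}{0}
\subsubsection{Parameters}
Choose $N$ so that $\PP(\max_{l\le n+2}a^i_l(0)>N)\le\eta^3/16$ for every $i$. Choose $M\ge5$ with $2(n+3)N/(M-1)\le\eta^3/16$, and put $\kappa=1/(4N^2)$. For $\rho$ in the finite set $\mathcal R:=\{a/a':a,a'\in\{1,\dots,N\}\}$, define
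\[
\phi_\rho(q):=\frac1{1+\rho-\kappa q},\qquad q\in[0,1].
\]
Since $\rho\ge1/N>\kappa$, each $\phi_\rho$ is an injective $\kappa$-Lipschitz map of $[0,1]$ into itself. Distinct elements of $\mathcal R$ differ by at least $1/N^2>\kappa$, so these maps have disjoint images. It follows that the compact intervals
\[
I(\rho_0,\dots,\rho_{n-1}):=\phi_{\rho_0}\circ\dots\circ\phi_{\rho_{n-1}}([0,1]),\qquad(\rho_0,\dots,\rho_{n-1})\in\mathcal R^n,
\]
are pairwise disjoint. Choose $\zeta\in(0,1)$ so that they are more than $4\zeta$ apart. Let $\Psi^i:[0,1]\to[-1,1]$ be continuous and equal to $\psi^i(\rho_0,\dots,\rho_{n-1})$ within distance $2\zeta$ of each such interval.

\subsubsection{Regular slots}
Fix a node and drop its index. Under both updates, its private prices change only through its own held action. While the action \eqref{actions} is held, the entry $z_j$ falls by at least $M-1$ per slot until it reaches zero. The entry $z_{j'}$ rises by $1-\kappa q\in[\frac12,1]$ per slot, and the third entry rises by $1$ per slot. We say that entry $j$ is served.

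Call a report slot $s$ \emph{clean} if all entries of $\z_s$ are at most $M-1$. The served entry is then zero from slot $s+1$ through the next report slot. At an unclean report, by (P1), the served entry falls by at least $M-1$. The other two entries gain at most $2$ per slot in total. Hence there are at most $(2T+O(1))/(M-1)$ unclean reports in $[1,T]$.

Call $t$ regular if $t_{n+3}\ge2$, the gaps $a_0(t),\dots,a_{n+2}(t)$ are at most $N$, and $t_1,\dots,t_{n+3}$ are clean. The gap condition fails with density at most $\eta^3/16$, by the ergodic theorem. Among the slots that meet it, each unclean report spoils at most $(n+3)N$. The irregular slots thus have upper density at most $\eta^3/8$.

\subsubsection{Decoding}
We claim that if $t_3\ge2$, the reports $t_1,t_2,t_3$ are clean, and $a_0,a_1\le N$, then the entries of $\z_t$ in decreasing order are
\begin{equation}\label{shape}
\big(a_1+(1-\kappa q_{t_1})a_0,\ \ a_0,\ \ 0\big).
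\end{equation}
At the report that follows a clean report, exactly one entry is zero. By (P1) it is not served, and it has index $j'$ only if $q=0$. So it rises at rate exactly $1$, while the other unserved entry rises at rate $1-\kappa q$.

Apply this observation at $t_2$. In slot $t_1$, the entry served at $t_3$ equals $a_1$, and the entry served at $t_2$ equals $0$. The remaining entry is at least $\frac12+(1-\kappa)a_1>a_1$, so it is served at $t_1$. Applying the observation at $t_1$ gives the three values in \eqref{shape}. Their order is as stated because $\kappa a_0<1\le a_1$.

By \eqref{shape} and (P2),
\begin{equation}\label{cf}
|q_t-\phi_{\rho_0(t)}(q_{t_1})|\le\zeta .
\end{equation}
If $t$ is regular, \eqref{cf} applies at each of $t_0,\dots,t_n$, and $\rho_0(t_l)=\rho_l(t)$. Iterating it at $t_0,\dots,t_{n-1}$ places $q_t$ within $\zeta/(1-\kappa)\le2\zeta$ of $I(\rho_0(t),\dots,\rho_{n-1}(t))$. Hence $\Psi(q_t)=\psi_t$. Iterating at $t_1,\dots,t_n$ likewise gives $\Psi(q_{t_1})=\psi_{t_1}$. Finally, $s(t)$ is either $t$ or $t_1$, and the largest entry in \eqref{shape} is at least $1$. \hfill$\blacksquare$

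\section{Proof of Lemma~\ref{l4}}\label{aD}
\setcounter{subsubsection}{0}
\subsubsection{Good windows}
From the first scheduled report on, $\psi^i_{s_i(t)}$ coincides with a bounded stationary ergodic sequence. Its mean is
\[
\sum_{k\ge0}\EE[\psi^i_{-k}\mathbf1\{m^i_{-k}>k\}]=\EE[m^i_0\psi^i_0]=\EE[r^i_0\psi^i_0].
\]
Choose $\ell\ge N$ so that, for each $i$, the average of this sequence over $\ell$ consecutive slots is within $\eta/4$ of its mean with probability at least $1-\eta^2/K$.

Let $J_t=\{t,\dots,t+\ell-1\}$. Call $t$ \emph{good} if
\begin{equation}\label{good}
\Big|\sum_{u\in J_t}\sum_i\psi^i_{s_i(u)}\Big|\le\frac{\eta K\ell}2
\end{equation}
and at most $\eta K\ell/8$ of the pairs $(i,u)$ with $u\in J_t$ are irregular. By Lemma~\ref{l2} and the ergodic theorem for each node, \eqref{good} fails with upper density at most $\eta^2$. By Lemma~\ref{l3} and Markov's inequality, so does the second condition. The slots that are not good thus have upper density at most $2\eta^2$.

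\subsubsection{Drift of the shared price}
Each update subtracts held values $c^i_{s_i(u)}\in[-1,1]$ from $y$ and truncates the result from below at $-1/(\epsilon R)$. All values of $y$ from the start of slot $t-\ell$ to the start of slot $t+\ell$ are therefore within $K\ell$ of $y_t$.

Let $t$ be good with $|y_t|>K\ell$. These values then share a sign $\varsigma$, and truncation can only reduce $|y|$. For a regular pair $(i,u)$ with $u\in J_t$ we have $s_i(u)\ge t-\ell$, so (P3) and Lemma~\ref{l3} give
\[
\varsigma c^i_{s_i(u)}\ge\varsigma(1-\eta)\psi^i_{s_i(u)}+\eta .
\]
For an irregular pair, this holds after subtracting $2$ on the right. Summing and using \eqref{good},
\[
|y_{t+\ell}|\le|y_t|-\eta K\ell+\frac{\eta K\ell}2+\frac{\eta K\ell}4=|y_t|-\frac{\eta K\ell}4 .
\]

Put $\Phi_t=(|y_t|-2K\ell)^+$. The increment $\Phi_{t+\ell}-\Phi_t$ is always at most $K\ell$. It is nonpositive when $t$ is good, and at most $-\eta K\ell/4$ when in addition $|y_t|\ge3K\ell$. The sum of the increments over $t\le T$ is at least $-\sum_{t\le\ell}\Phi_t$, which does not depend on $T$. Hence the good slots with $|y_t|\ge3K\ell$ have upper density at most $(4/\eta)\cdot2\eta^2=8\eta$. The slots that are not good add at most $2\eta^2\le\eta$. \hfill$\blacksquare$

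\section{Proof of Lemma~\ref{l5}}\label{aE}
\setcounter{subsubsection}{0}
\subsubsection{An invariant box}
Put $N=\tau+1$ and $Y=4v/(3\alpha)=V/(3L)$, and write $\lb=(B+\sigma u,y)$. Consider the box $|u|\le Y/2$, $0\le y\le Y$, which contains $\lb_1$. In this box $\lambda_0>0$ and $\|\lb\|\le2B$. The unconstrained maximizer in \eqref{primal} is
\begin{equation}\label{lin}
x_0=\sigma\alpha(u+y/2)\in[-\tfrac43v,\tfrac43v],\qquad x_1=\alpha(u/2+y)\in[-\tfrac13v,\tfrac53v].
\end{equation}
It is admissible, so it is the allocation.

Suppose that a report is made at a point $(u,y)$ of the box. After $k\le N$ slots, with $\vartheta=\epsilon\alpha k\le1$, the new coordinates are
\[
(1-\vartheta)u-\vartheta y/2\qquad\text{and}\qquad\big[(1-\vartheta)y+\vartheta(-u/2-\xi/\alpha)\big]^+ .
\]
Since $-u/2-\xi/\alpha\le Y/4+3Y/4$, this point is in the box. Thus the iterates never leave it.

\subsubsection{An identity for the executed allocations}
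Condition on the phase of the schedule, and number the complete periods by $n$. Let $u_n,y_n,\xi_n$ be the values at the start of period $n$, and let $y_{n,k}$ be the value of $y$ after $k$ slots. Within a period, $u$ is affine in $k$ and $y$ is convex in $k$. Hence
\[
A_n:=\sum_{k=0}^{N-1}\Big(y_n+\frac kN(y_{n+1}-y_n)-y_{n,k}\Big)\ge0 .
\]
With $S_n=u_n+y_n/2$, the sum of $u+y/2$ over period $n$ equals
\[
NS_n+\frac\tau2(S_{n+1}-S_n)-\frac{A_n}2 .
\]
Because $NS_n=(u_n-u_{n+1})/(\epsilon\alpha)$, the first two terms telescope. By \eqref{lin},
\begin{equation}\label{ident}
-\sigma\sum_{t\le T}x_{t,0}=\frac\alpha2\sum_{n\le T/N}A_n+O(1),
\end{equation}
where the remainder is bounded uniformly in $T$ and in the sample path.

\subsubsection{Bound on $A_n$}
If $\xi_n=-v$, then $y$ rises by at most $\frac43\epsilon Nv$ over the period. If $\xi_n=3v$, then $y$ does not rise, and it falls by at least $\frac83\epsilon Nv$ unless $y_{n+1}=0$. Therefore
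\[
\EE(y_{n+1}-y_n)\le\epsilon Nv\Big(\frac83\PP(y_{n+1}=0)-\frac23\Big).
\]
As $y_n$ is bounded, the averages of $\PP(y_n=0)$ have lower limit at least $1/4$. By independence, the average probabilities of the events $\{y_n=0,\ \xi_n=-v,\ \xi_{n+1}=3v\}$ have lower limit at least $1/16$.

On such an event, the allocation reported in period $n$ has $|x_1|\le v/3$. Hence $\frac23\epsilon Nv\le y_{n+1}\le\frac43\epsilon Nv$. In the next period, $y$ falls by at least $\frac83\epsilon v$ per slot until it reaches zero. So $y_{n+1,k}\le y_{n+1}(1-2k/N)^+$ and $y_{n+2}=0$, and
\[
A_{n+1}\ge y_{n+1}\sum_{k=0}^{N-1}\frac{\min\{k,N-k\}}N=y_{n+1}\frac{\lfloor N^2/4\rfloor}N\ge\frac{\epsilon Nv\tau}6 .
\]
The averages of $\EE A_n$ thus have lower limit at least $\epsilon Nv\tau/96$. Substituting into \eqref{ident} proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{l6}}\label{aF}
By \eqref{theta}, $\EE|r_0-1|\le\EE|1-\theta^\star r_0|+|\theta^\star-1|\le2\Delta$. Using stationarity, \eqref{mart}, $\EE r_j=1$ and $0\le w_0\le\tau$, we get for $k\ge1$
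\begin{equation}\label{var}
\EE(w_k-w_0)^2=-2\EE[w_0(w_k-w_0)]=-2\sum_{j=0}^{k-1}\EE\big[(w_0-\tfrac\tau2)(r_j-1)\big]\le2k\tau\Delta .
\end{equation}
The second identity in \eqref{mart} then gives the first claim:
\[
\EE\gamma=\EE\Big[(1-b_0)\frac{1+w_1}{1+w_0}\Big]\ge1-p-\EE|w_1-w_0|\ge1-p-\sqrt{2\tau\Delta}.
\]

For the second claim, condition on $\Hc_0$ and write $w=w_0$. Put $\pi_k=\PP(W_0\ge k\mid\Hc_0)$ and $U_k=\sum_{j>k}\pi_j$, so that $U_0=w$ and $U_\tau=0$. On the event $\{W_0\ge k\}=\{b_0=\dots=b_{k-1}=0\}$, the variable $w_k$ equals $\hat w_k:=U_k/\pi_k$. If $\pi_k=0$, set $\hat w_k=w$. Then
\[
U_k=\pi_k\hat w_k,\qquad U_{k-1}=\pi_k(1+\hat w_k),\qquad\hat w_k-\gamma(1+\hat w_k)=\frac{\hat w_k-w}{1+w}.
\]
For $w>0$ it follows that
\[
\big|\sqrt{\gamma U_{k-1}}-\sqrt{U_k}\big|\le\frac{\sqrt{\pi_k}\,|\hat w_k-w|}{(1+w)\sqrt\gamma}=\frac{\sqrt{\pi_k}\,|\hat w_k-w|}{\sqrt{w(1+w)}} .
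\]
Apply the Cauchy--Schwarz inequality to the telescoping sum
\[
\gamma^{\tau/2}\sqrt w=\sum_{k=1}^\tau\gamma^{(\tau-k)/2}\big(\sqrt{\gamma U_{k-1}}-\sqrt{U_k}\big),
\]
and use $\sum_{j\ge0}\gamma^j=1+w$. This yields
\[
\gamma^{\tau+2}\le w^2\gamma^\tau\le\sum_{k=1}^\tau\pi_k(\hat w_k-w)^2\le\sum_{k=1}^\tau\EE[(w_k-w_0)^2\mid\Hc_0],
\]
which also holds when $w=0$. Taking expectations and using \eqref{var} gives $\EE\gamma^{\tau+2}\le\tau^2(\tau+1)\Delta$. \hfill$\blacksquare$

\end{document}
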